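\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\thesection}{\Roman{section}}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cKi}{\mathcal{K}_\infty}
\newcommand{\cKL}{\mathcal{KL}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Rnn}{\mathbb{R}_{\geq 0}}
\newcommand{\Rp}{\mathbb{R}_{>0}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\new}{\mathsf{new}}
\newcommand{\wait}{\mathsf{wait}}

\title{\bf Exact conditions and optimal constants in the derivation of stage costs for infinite horizon discrete-time optimal control}
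\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stage cost that makes a discrete-time system uniformly cost controllable can be derived from the comparison functions in an asymptotic controllability estimate. The known construction gives sufficient conditions and a nonlinear total cost bound, while standard asymptotic stability results for model predictive control (MPC) without terminal conditions use a bound that is linear in the state cost. We determine what the comparison functions alone can deliver, for costs that are continuous monotone functions of a state and an input measure. Under the bounded energy assumption of Fiedler and Trimpe, we characterize the costs that work for all systems with a given estimate. We also show that the optimal linear constant, among costs that penalize the input, is one plus a growth rate of compositions of the decay bound. If the inputs keep the state in the set of initial states, a pointwise input bound can replace the energy bound. One condition on the decay bound then decides both whether a linear bound is achievable and whether a single cost and horizon make MPC stabilize all these systems. Under the same invariance assumption, we prove the conjectured equivalence of controllability with bounded energy and with uniformly vanishing controls. Without invariance, it fails even for compact and continuous data.
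\end{abstract}

\section{INTRODUCTION}
When optimal control is used for stabilization, the stage cost is chosen by the designer, and the guarantees depend on how well the resulting value function can be bounded. For model predictive control (MPC) without terminal conditions, a bound of class $\cKi$ yields semiglobal practical stability \cite[Theorem~6.37]{GP}. A bound by a constant multiple of the state cost yields asymptotic stability, and the constant governs the horizon and performance estimates \cite{GMTT,TMT,GR}.

Extending \cite[Section~4.1]{GP}, Fiedler and Trimpe \cite{FT} derive a stage cost with a $\cKi$ bound from a decay estimate $\beta$ for the state and an energy estimate $(\eta,\gamma)$ for the input. Under an invariance assumption, they also show that estimates of this kind are necessary. They ask for a characterization of the usable stage costs, and they conjecture that, given some compactness and continuity, their energy condition is equivalent to controllability with uniformly vanishing controls. Linear bounds have been obtained by cost design for a scalar system with slow decay \cite[Section~5]{GPSW}, for classes of homogeneous systems in continuous time \cite{CGW}, and from suitable finite-step control Lyapunov functions \cite{NGGW}. Converse Lyapunov theorems such as \cite{KT} supply further candidate costs, but these depend on the full dynamics. To our knowledge, neither the decay estimates that permit a linear bound nor the best constant have been determined.

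In this work we make the main result of \cite{FT} exact. We consider stage costs that are continuous monotone functions of the state and input measures, and we require that one cost works for all systems with the given estimates. The main conclusions are collected in Corollary~\ref{cor.main}.
\begin{itemize}
\item Under the assumptions of \cite{FT}, a series test is necessary and sufficient for uniform cost controllability, interaction terms included. Among costs that penalize the input, the infimum of the achievable linear constants is $1+h(\beta,\gamma)$, where $h\in[0,\infty]$ is a weighted growth rate of the compositions of the maps $\beta(\cdot,n)$. Separable costs given by an explicit series approach this value.
\item With invariance, a pointwise input bound suffices, and there is again an exact test. A linear bound is achievable if and only if, for some $M$ and $k$, applying $\beta(\cdot,M)$ $k$ times and then $\beta(\cdot,1)$ decreases every positive number. If this fails, then for every horizon there is a system on which MPC stalls for all the costs considered. The optimal constant is found under a standard subadditivity condition on $\beta$.
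\end{itemize}
In addition, we prove the conjectured equivalence under invariance, with no topological assumption, and show that compactness and continuity alone do not imply it.

\textbf{Outline} Section~\ref{sec.pre} fixes the notation. Section~\ref{sec.con} defines the two classes of systems and treats the conjecture. Stage costs are constructed in Section~\ref{sec.der}, and Section~\ref{sec.conv} proves the matching converse statements. Section~\ref{sec.end} lists what remains open.

\section{PRELIMINARIES}\label{sec.pre}
We use the framework of \cite{FT}. A \emph{system} consists of dynamics
\[
x_+=f(x,u),\qquad f:X\times U\to X,
\]
on nonempty sets $X$ and $U$, a state measure $\sigma:X\to\Rnn$, an input measure $\rho:U\to\Rnn$, and a set $\XX\subseteq X$ of initial states. The state reached from $x$ after $n$ steps of $u\in U^\N$ is $\phi(n;x,u)$. We call $u$ \emph{viable} for $x$ if $\phi(n;x,u)\in\XX$ for all $n$, which is automatic if $\XX=X$. For a stage cost $\ell$ and $N\in\N_+\cup\{\infty\}$, let
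\[
J_N(x,u)=\sum_{n=0}^{N-1}\ell(\phi(n;x,u),u(n)).
\]

A function $\Rnn\to\Rnn$ is in $\cK$ if it is continuous, strictly increasing and zero at zero, and in $\cKi$ if it is also unbounded. As in \cite{FT}, $\beta\in\cKL$ means that $\beta$ is continuous, $\beta(\cdot,t)\in\cKi$ for all $t\ge0$, and $\beta(s,\cdot)$ decreases strictly to zero for all $s>0$. For $\alpha\in\cKi$ and $k\in\mathbb Z$, the $k$-th iterate is denoted by $\alpha^{[k]}$.

Let $\cM$ be the set of continuous functions $L:\Rnn^2\to\Rnn$ that are nondecreasing in each argument and satisfy $q_L:=L(\cdot,0)\in\cKi$. On every system, $L\in\cM$ defines the stage cost
\[
\ell(x,u)=L(\sigma(x),\rho(u)).
\]
We write $L\in\cM_+$ if $L$ also penalizes the input, that is, $L(0,v)>0$ for $v>0$. We call $L$ \emph{separable} if $L(a,v)=q(a)+r(v)$ with $q,r\in\cKi$.

The following facts are standard, cf.\ \cite{Kellett} for the first two and \cite{Kuczma} for the third, which concerns Schr\"oder's equation.

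\begin{lemma}\label{lem.basic}
\begin{enumerate}
\item If $W:\Rnn\to\Rnn$ is nondecreasing and $W(s)\to0$ as $s\downarrow0$, then some $\bar\alpha\in\cKi$ satisfies $\bar\alpha>W$ on $\Rp$.
\item Let $B:\Rnn\times\N\to\Rnn$ be nondecreasing in the first and nonincreasing in the second argument, with $B(s,n)\to0$ as $n\to\infty$ and $B(s,0)\to0$ as $s\downarrow0$. Then $B$ is bounded above by a $\cKL$ function.
\item If $\mu\in\cKi$, $\mu<\id$ on $\Rp$ and $\theta\in(0,1)$, then some $q\in\cKi$ satisfies $q\circ\mu=\theta q$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1) take $s+\int_1^2W(ys)\,dy$, and for 2) take $se^{-t}+\int_1^2\int_{t-1}^tB(ys,\max\{\lfloor t'\rfloor,0\})\,dt'\,dy$. For 3), the intervals $[\mu^{[j+1]}(1),\mu^{[j]}(1)]$, $j\in\mathbb Z$, tile $\Rp$ because $\mu$ has no positive fixed point. Let $q$ increase affinely from $\theta$ to $1$ on $[\mu(1),1]$, extend it by the equation, and set $q(0)=0$.
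\end{proof}

\section{CONTROLLABILITY CONDITIONS}\label{sec.con}
Fix $\eta,\gamma,\chi\in\cKi$ and $\beta\in\cKL$. We assume throughout that $\beta(s,0)\ge s$, which the estimate \eqref{eq.state} below forces whenever $s\in\sigma(\XX)$. Put
\[
b_0=\id,\qquad b_n=\beta(\cdot,n)\quad(n\ge1).
\]

\begin{definition}
Consider systems in which every $x\in\XX$ has an input $u_x$ with
\begin{equation}\label{eq.state}
\sigma(\phi(n;x,u_x))\le\beta(\sigma(x),n)\quad\forall n\ge0.
\end{equation}
Such a system
\begin{enumerate}
\item belongs to the \emph{energy class} $\cE=\cE(\beta,\eta,\gamma)$ if the $u_x$ can be chosen with $\sum_{n\ge0}\eta(\rho(u_x(n)))\le\gamma(\sigma(x))$;
\item belongs to the \emph{invariant class} $\cI=\cI(\beta,\chi)$ if the $u_x$ can be chosen viable and with $\rho(u_x(n))\le\chi(\sigma(x))$ for all $n$;
\item has \emph{uniformly vanishing controls} if, for some $\beta_u\in\cKL$, the $u_x$ can be chosen with $\rho(u_x(n))\le\beta_u(\sigma(x),n)$ for all $n$.
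\end{enumerate}
\end{definition}

\begin{remark}
With unspecified comparison functions, 1) and 3) are the properties UACwUBgEC and UACwUVC of \cite{FT}. An arbitrary nonnegative $\eta$, as allowed in \cite[Theorem~1]{FT}, reduces to $\eta=\id$ on replacing $\rho$ by $\eta\circ\rho$.
\end{remark}

For a system in $\cI$, the \emph{run} of length $m$ from $x\in\XX$ consists of the first $m$ entries of $u_x$. If $\sigma(x)\le s$, it ends at a point of $\XX$ of measure at most $b_m(s)$, and its cost is at most
\begin{equation}\label{eq.run}
R_m(s):=\sum_{n=0}^{m-1}L(b_n(s),\chi(s)).
\end{equation}
Runs can be concatenated into viable inputs. This device is classical \cite{Sontag}, and it is used in \cite{FT} and, for regulated costs in continuous time, in \cite{LM}. Here it gives the equivalence conjectured in \cite[Remark~3]{FT}.

\begin{proposition}\label{prop.conj}
Every system in $\cI(\beta,\chi)$ is UACwUVC by means of viable inputs. Hence, if all inputs are required to be viable, and in particular if $\XX=X$, then UACwUVC, UACwUBgEC and membership in some class $\cI(\beta,\chi)$ are equivalent.
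\end{proposition}
\begin{proof}
For $i\in\mathbb Z$ choose $T_i\ge1$ with $b_{T_i}(2^i)\le2^{i-1}$. If $\sigma(x)=0$, then both measures vanish along $u_x$. If $s=\sigma(x)>0$, put $j=\lceil\log_2s\rceil$ and concatenate runs of lengths $T_j,T_{j-1},\dots$. The run with index $i$ starts at measure at most $2^i$. During this run both measures are therefore at most $\Omega(2^i)$, where $\Omega=\beta(\cdot,0)+\chi$.

Let $i(j,n)$ be the index of the run that is active at time $n$. It is nonincreasing in $n$ and tends to $-\infty$. It is nondecreasing in $j$, since $i(j,n)=i(j+1,n+T_{j+1})\le i(j+1,n)$. Set $B(s,n)=\Omega(2^{i(\lceil\log_2s\rceil,n)})$ and $B(0,n)=0$. As $B(s,0)\le\Omega(2s)$, Lemma~\ref{lem.basic} gives a $\cKL$ bound for both measures.

To close the cycle, UACwUVC implies UACwUBgEC with the same inputs \cite[Proposition~1]{FT}, and the energy bound implies the pointwise bound with $\chi=\eta^{-1}\circ\gamma$.
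\end{proof}

\begin{example}
Compactness and continuity cannot replace viability. Let $X=[0,1]^3$, $U=[0,1]$, $\XX=\{1\}\times[0,1]\times\{0\}$, $\sigma(x)=\max_ix_i$, $\rho(u)=u$, and
\[
f(x,u)=\Big(\frac{x_1}{4},\ \frac{x_2}{2},\ \min\{1,x_3+(1-u)d(x)\}\Big),\qquad
d(x)=\max\{0,\min\{2x_1-x_2,\,2x_2-x_1\}\}.
\]
Starting from $(1,c,0)$, we have $d>0$ at time $n$ exactly if $1/2<2^nc<2$, which happens at most twice. Taking $u(n)=1$ at these times and $u(n)=0$ otherwise gives measure at most $2^{-n}$ at time $n$, and $\sum_n\rho(u(n))\le2$. So the system is UACwUBgEC. However, $x_3$ never decreases, so for $c=2^{-k}$ convergence forces $u(k)=1$. Since $k$ is arbitrary and $\sigma=1$ on $\XX$, the system is not UACwUVC.
\end{example}

\begin{definition}
A system is \emph{uniformly cost controllable} (\textbf{UCC}) with total cost bound $\bar\alpha\in\cKi$ if every $x\in\XX$ has an input $u$ with $J_\infty(x,u)\le\bar\alpha(\sigma(x))$. For the class $\cI$ we require this input to be viable. We say that $L\in\cM$
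\begin{enumerate}
\item is \emph{admissible} for a class if it makes every system of the class UCC;
\item \emph{achieves the constant} $\Gamma$ on a class if it does so with $\bar\alpha=\Gamma q_L$.
\end{enumerate}
The infima of the constants achieved by some $L\in\cM_+$ on $\cE$ and on $\cI$ are denoted by $\Gamma_\cE$ and $\Gamma_\cI$, with $\inf\emptyset=\infty$.
\end{definition}

\section{DERIVING STAGE COSTS WITH NONLINEAR AND LINEAR BOUNDS}\label{sec.der}
We begin with tests for admissibility. The first is modeled on the acting conditions for superposition operators between sequence spaces \cite{DZ}.

\begin{theorem}\label{thm.tests}
Let $L\in\cM$.
\begin{enumerate}
\item $L$ is admissible for $\cE$ if for every $s>0$ there is $\lambda\ge0$ with
\begin{equation}\label{eq.testE}
S(s,\lambda):=\lambda\gamma(s)+\sum_{n=0}^\infty\ \max_{v\ge0,\ \eta(v)\le\gamma(s)}\big[L(b_n(s),v)-\lambda\eta(v)\big]<\infty.
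\end{equation}
\item $L$ is admissible for $\cI$ if there are $s_j>0$ and $n_j\in\N_+$, $j\in\N$, with
\begin{equation}\label{eq.testI}
b_{n_j}(s_j)\le s_{j+1}\quad\forall j,\qquad\sum_{j=0}^\infty R_{n_j}(s_j)<\infty.
\end{equation}
For all $\beta$ and $\chi$, some separable $L$ passes this test.
\end{enumerate}
In both cases one total cost bound serves the whole class.
\end{theorem}
\begin{proof}
1) Define the nondecreasing function
\begin{equation}\label{eq.W}
W(s)=\sup\Big\{\sum_{n\ge0}L(b_n(s),v_n)\ :\ v_n\ge0,\ \sum_{n\ge0}\eta(v_n)\le\gamma(s)\Big\}.
\end{equation}
Then $J_\infty(x,u_x)\le W(\sigma(x))$. Adding and subtracting $\lambda\eta(v_n)$ shows $W(s)\le S(s,\lambda)$, so $W$ is finite. Fix $\lambda$ with $S(1,\lambda)<\infty$. Each maximum in \eqref{eq.testE} is nonnegative, nondecreasing in $s$, and at most $L(b_n(s),\eta^{-1}(\gamma(s)))$, which tends to zero with $s$. By dominated convergence, $S(s,\lambda)\to0$ as $s\downarrow0$, and Lemma~\ref{lem.basic} applies to $W$.

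2) For a sequence of lengths $m=(m_j)_{j\ge0}$ in $\N_+$, put $a_0=s$, $a_{j+1}=b_{m_j}(a_j)$ and $F(s,m)=\sum_jR_{m_j}(a_j)$. Concatenating runs of these lengths from $x$ gives a viable input of cost at most $F(\sigma(x),m)$. The function $F_*(s)=\inf_mF(s,m)$ is nondecreasing, and $F_*(s_J)\le\sum_{j\ge J}R_{n_j}(s_j)\to0$ as $J\to\infty$. It is finite everywhere, since one sufficiently long run leads from any $s$ to below $s_0$. Lemma~\ref{lem.basic} gives $\bar\alpha>F_*$ on $\Rp$. Since $F(0,m)=0$, this is a total cost bound.

Finally, take $s_j=2^{-j}$ and $n_j$ large enough for the first condition in \eqref{eq.testI}. By piecewise linear interpolation, choose $q,r\in\cKi$ such that $q(\beta(s_j,0))$ and $r(\chi(s_j))$ are at most $2^{-j}/n_j$ for all $j$. Then $R_{n_j}(s_j)\le2^{1-j}$.
\end{proof}

\begin{remark}\label{rem.sep}
For separable $L$, the $n$-th maximum in \eqref{eq.testE} is $q(b_n(s))$ plus a nonnegative term independent of $n$, which must vanish. The test thus becomes
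\[
\sum_{n\ge0}q(b_n(s))<\infty\quad\forall s>0,\qquad\limsup_{v\downarrow0}\frac{r(v)}{\eta(v)}<\infty.
\]
For separable costs, both tests depend only on $q$ and $r$ near zero, so growth at infinity is unrestricted. Convexity is no obstacle either, since the primitives of $q$ and $r$ are convex and lie below $q$ and $r$ on $[0,1]$.
\end{remark}

\begin{example}
Let $\beta(s,t)=s/\sqrt{1+t}$, $\eta(s)=\gamma(s)=s^2$, $\chi=\id$, and $L(a,v)=a^p+v^2+a^mv$ with $p,m>0$. For $\lambda>1$ we have $\max_{v\ge0}[a^mv-(\lambda-1)v^2]=a^{2m}/(4(\lambda-1))$. It follows that $L$ passes \eqref{eq.testE} exactly if $p>2$ and $m>1$. It passes \eqref{eq.testI} for all $p,m>0$, with $s_j=2^{-j}$ and $n_j=3$. The construction of \cite{FT} makes $q(b_n(s))$ decay geometrically in $n$, so it yields none of these costs.
\end{example}

We turn to linear bounds. For a word $w=(n_1,\dots,n_k)\in\N_+^k$, let $b_w=b_{n_k}\circ\dots\circ b_{n_1}$, with $b_w=\id$ for the empty word. On nonnegative functions define the monotone linear operator
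\[
\Lambda g=\sum_{n\ge1}g\circ b_n,\qquad\text{so that}\qquad\Lambda^kg=\sum_{w\in\N_+^k}g\circ b_w.
\]
For $g\in\cK$ or $g\equiv1$, put $g_\epsilon=g\cdot\mathbf 1_{[\epsilon,\infty)}$ and
\begin{equation}\label{eq.h}
Z_k(s,\epsilon)=\Lambda^kg_\epsilon(s)=\sum_{w\in\N_+^k,\ b_w(s)\ge\epsilon}g(b_w(s)),\qquad
h(\beta,g)=\sup_{s,\epsilon>0}\ \limsup_{k\to\infty}Z_k(s,\epsilon)^{1/k}.
\end{equation}
Each $Z_k$ is a finite sum, because $b_w(s)\le b_1^{[k-i]}(b_{n_i}(b_1^{[i-1]}(s)))$ for every $i$, and this tends to zero as $n_i\to\infty$. We abbreviate $h(\beta)=h(\beta,1)$. This is the growth rate of the number of compositions that fail to bring $s$ below $\epsilon$. It equals $h(\beta,g)$ for every bounded $g\in\cK$.

The next lemma adapts the resolvent construction of subinvariant vectors for nonnegative matrices \cite{Seneta}. The additional task is to handle all thresholds $\epsilon$ at once and to stay within $\cKi$.

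\begin{lemma}\label{lem.res}
Let $g\in\cK$ and $h(\beta,g)<\kappa<\infty$. There is a convex $\psi\in\cKi$ such that
\begin{equation}\label{eq.q}
q=\sum_{k\ge0}\kappa^{-k}\Lambda^k(\psi\circ g)
\end{equation}
belongs to $\cKi$ and satisfies $\Lambda q+\kappa\,\psi\circ g=\kappa q$.
\end{lemma}
\begin{proof}
For $j\ge1$, the function $G_j(s)=\sum_k\kappa^{-k}Z_k(s,1/j)$ is nondecreasing, and it is finite by the root test. Set
\[
c_j=\frac{2^{-j}}{1+G_j(j)},\qquad\psi(y)=\sum_{j\ge1}c_j\max\{y-g(1/j),0\}.
\]
Then $\psi$ is convex, and $\psi\in\cKi$ since $g(1/j)\downarrow0$. From $\psi\circ g\le\sum_jc_jg_{1/j}$ we get $q\le\sum_jc_jG_j$. Hence, for every $J\in\N_+$,
\[
q(J)\le\sum_{j<J}c_jG_j(J)+\sum_{j\ge J}2^{-j}<\infty.
\]
Thus \eqref{eq.q} is a countable sum of $\cK$ functions that converges uniformly on each $[0,J]$, and $q\in\cK$. If $b_m(s)\ge1$, then $\kappa q(s)\ge\Lambda(\psi\circ g)(s)\ge m\,\psi(g(1))$. Every $b_m$ is unbounded, so $q$ is unbounded. The identity follows by shifting the index in \eqref{eq.q}.
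\end{proof}

For the invariant class, the decisive property is that a fixed number of runs of fixed length compensates for the overshoot:
\begin{equation}\label{eq.comp}
\exists M,k\in\N_+\quad\forall s>0:\qquad b_1\big(b_M^{[k]}(s)\big)<s.
\end{equation}

\begin{theorem}\label{thm.linear}
\begin{enumerate}
\item Every $\Gamma>1+h(\beta,\gamma)$ is achieved on $\cE$ by a separable cost. One can take $q$ and $\psi$ from Lemma~\ref{lem.res} with $g=\gamma$ and $\kappa=\Gamma-1$, and $r=\kappa\,\psi\circ\eta$.
\item Every $\Gamma>1+h(\beta)$ is achieved on $\cI$ by a separable cost.
\item If \eqref{eq.comp} holds, then $\Gamma=4M(k+1)$ is achieved on $\cI$ by a separable cost.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $x\in\XX$ and $s=\sigma(x)$.

1) Being convex and zero at zero, $\psi$ is superadditive. The energy bound therefore gives $\sum_nr(\rho(u_x(n)))\le\kappa\,\psi(\gamma(s))$, and
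\[
J_\infty(x,u_x)\le q(s)+\Lambda q(s)+\kappa\,\psi(\gamma(s))=(1+\kappa)q(s).
\]

2) Choose $h(\beta)<\kappa<\Gamma-1$. Lemma~\ref{lem.res} with $g(s)=s/(1+s)$ gives $q\in\cKi$ with $\Lambda q\le\kappa q$. Since $b_1\ge b_2\ge\dots$, we have $q\circ b_M\le(\kappa/M)q$. For an integer $M>\kappa$ set $r=M^{-2}q\circ\chi^{-1}$, so that $R_M\le(1+\kappa+1/M)q$. The concatenation of runs of length $M$ costs at most
\[
\frac{1+\kappa+1/M}{1-\kappa/M}\,q(s),
\]
which is at most $\Gamma q(s)$ for large $M$.

3) First, $b_M<\id$ on $\Rp$, because $b_M(s)\ge s$ would give $b_1(b_M^{[k]}(s))\ge b_M^{[k+1]}(s)\ge s$. Let $\theta=k/(k+1)$. By Lemma~\ref{lem.basic}, choose $q\in\cKi$ with $q\circ b_M=\theta q$, and set $r=q\circ\chi^{-1}$. Condition \eqref{eq.comp} gives $b_n\le b_M^{[-k]}$ for all $n\ge0$, so $q\circ b_n\le\theta^{-k}q\le3q$. Hence $R_M\le4Mq$, and the concatenation of runs of length $M$ costs at most $4Mq(s)/(1-\theta)=4M(k+1)q(s)$.
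\end{proof}

\begin{remark}
If $b_1<\id$ on $\Rp$, then $b_w(s)\le b_1^{[k]}(s)\to0$ for words of length $k\to\infty$, so $h(\beta,\gamma)=h(\beta)=0$. Without overshoot, every $\Gamma>1$ is thus achievable, however slow the decay. The cost $e^{-1/(2x^2)}$ for $x_+=x+ux^3$ in \cite[Section~5]{GPSW} exploits the same effect.
\end{remark}

\section{CONVERSE RESULTS}\label{sec.conv}
We now show that the preceding results cannot be improved in the senses stated below. One statement uses the subadditivity condition
\begin{equation}\label{eq.sub}
b_{n+m}\le b_m\circ b_n\quad\forall n,m\ge1,
\end{equation}
which is familiar from the analysis of MPC \cite{Gruene09,GPSW}.

\begin{theorem}\label{thm.conv}
Let $L\in\cM$.
\begin{enumerate}
\item If $L$ is admissible for $\cE$, then it passes the test \eqref{eq.testE}.
\item If $L\in\cM_+$ achieves $\Gamma$ on $\cE$, then $\Gamma\ge1+h(\beta,\gamma)$.
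\item If $L$ is admissible for $\cI$, then it passes the test \eqref{eq.testI}.
\item If \eqref{eq.sub} holds and $L$ achieves $\Gamma$ on $\cI$, then $\Gamma\ge1+h(\beta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $q=q_L$.

\textbf{Step 1} We construct a worst system in $\cE$. Its states are the pairs $(a,v)$ of sequences with $a_n>0$ and $v_n\ge0$. Let $\sigma(a,v)=a_0$, $U=\Rnn$ and $\rho(u)=u$. An input $u\ge v_0$ shifts both sequences to the left, and a smaller input leaves the state unchanged. Let $\XX$ consist of the pairs with $a_n=b_n(s)$ and $\sum_n\eta(v_n)\le\gamma(s)$ for some $s>0$.

The input $u=v$ shows that this system is in $\cE$. An input that shifts only finitely often has infinite cost, and any other input costs at least $\sum_nL(a_n,v_n)$. Hence every total cost bound of this system satisfies $\bar\alpha\ge W$, with $W$ from \eqref{eq.W}.

\textbf{Step 2} For 1), fix $s>0$. By Step~1, $0<W(s)<\infty$. Let $\lambda=2W(s)/\gamma(s)$, and let $v_n$ attain the $n$-th maximum in \eqref{eq.testE}. The maxima are nonnegative, so $L(b_n(s),v_n)\ge\lambda\eta(v_n)$.

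Suppose that $\sum_{n\le K}\eta(v_n)>\gamma(s)$ for some $K$, and take $K$ minimal. Then $(v_0,\dots,v_{K-1},0,\dots)$ and $(0,\dots,0,v_K,0,\dots)$ are both feasible in \eqref{eq.W}. Therefore
\[
2W(s)\ge\sum_{n\le K}L(b_n(s),v_n)>\lambda\gamma(s)=2W(s),
\]
which is impossible. So the whole sequence $(v_n)$ is feasible, and $S(s,\lambda)\le3W(s)<\infty$.

\textbf{Step 3} For 2), Step~1 gives $W\le\Gamma q$. Fix $\epsilon>0$ and put $v=\eta^{-1}(\gamma(\epsilon))$. For $s\ge\epsilon$ let $m=\lfloor\gamma(s)/\gamma(\epsilon)\rfloor\ge\gamma(s)/(2\gamma(\epsilon))$, and for $s<\epsilon$ let $m=0$. In \eqref{eq.W}, take $v_n=v$ for $K\le n<K+m$ and $v_n=0$ otherwise. This gives $W(s)\ge\sum_{n<K}q(b_n(s))+mL(0,v)$. Letting $K\to\infty$ and writing $\kappa=\Gamma-1$, we obtain
\[
\Lambda q+c\,\gamma_\epsilon\le\kappa q,\qquad c=\frac{L(0,v)}{2\gamma(\epsilon)}>0.
\]
Thus $\gamma_\epsilon\le(\kappa/c)q$ and $\Lambda^kq\le\kappa^kq$. It follows that $\Lambda^k\gamma_\epsilon\le c^{-1}\kappa^{k+1}q$, and so $h(\beta,\gamma)\le\kappa$.

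\textbf{Step 4} For 3), let $X=\XX=\Rp\times\N$, $\sigma(a,n)=b_n(a)$, $U=\{\go,\new\}\times\Rnn$ and $\rho(\cdot,v)=v$. The transitions are
\[
f((a,n),(\go,v))=(a,n+1)\ \text{ if }v\ge\chi(a),\qquad
f((a,n),(\new,v))=(b_n(a),1)\ \text{ if }v\ge\chi(b_n(a)),
\]
and otherwise the state does not move. From a state of measure $s$, the input $(\new,\chi(s))$ followed by $(\go,\chi(s))$ forever visits $(s,1),(s,2),\dots$. So the system is in $\cI$.

Take an input of finite cost from $(1,0)$. Infinitely many of its entries meet the threshold on $v$, and deleting the others does not increase the cost. At $(1,0)$ the two moves coincide, so we may assume that the first is $\new$. Split the input before each $\new$. A piece of length $m$ that starts at measure $a$ costs at least $R_m(a)$ and ends at measure $b_m(a)$.

If there are infinitely many pieces, they provide \eqref{eq.testI}. Otherwise the last piece gives $R_\infty(a):=\sum_{n\ge0}L(b_n(a),\chi(a))<\infty$ for some $a>0$. By dominated convergence, there are then $s_j>0$ with $R_\infty(s_j)\le2^{-j}$, and \eqref{eq.testI} holds for sufficiently large $n_j$.

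\textbf{Step 5} For 4), let $\Sigma_0$ be the variant of the last system with $U=\{\go,\new\}$ and $\rho\equiv0$, in which every move is executed. It also belongs to $\cI$. After $m\ge1$ steps from $(s,0)$, the measure is $b_w(s)$ for a word $w$ whose letters sum to $m$. By \eqref{eq.sub} and induction, $b_w\ge b_m$. Hence every input costs at least $q(s)+\Lambda q(s)$, so $\Lambda q\le(\Gamma-1)q$. Since $\mathbf 1_{[\epsilon,\infty)}\le q/q(\epsilon)$, we conclude as in Step~3 that $h(\beta)\le\Gamma-1$.
\end{proof}

A linear bound is only a sufficient condition for stability of MPC, so MPC might conceivably succeed where \eqref{eq.comp} fails. The next theorem excludes this. By a \emph{closed-loop trajectory} with horizon $N$ we mean a sequence $x(j+1)=f(x(j),u_j(0))$ with $x(0)\in\XX$, where each $u_j$ minimizes $J_N(x(j),\cdot)$ among the viable inputs. Gr\"une \cite[Theorem~5.3]{Gruene09} constructed systems that MPC fails to stabilize under a given controllability bound on the stage cost. Here one system has to defeat all costs at once.

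\begin{theorem}\label{thm.trap}
Suppose that \eqref{eq.comp} fails, and let $N\ge2$. There are a system in $\cI\cap\cE$, with $\XX=X$ and three input values, and a state $z_0$ with $\sigma(z_0)>0$, such that for every $L\in\cM$ the only closed-loop trajectory from $z_0$ with horizon $N$ is the constant one.
\end{theorem}
\begin{proof}
\textbf{Step 1} Let $\mu=\min\{\id,b_N\}$. We find $s>0$ such that the nonincreasing sequence $s_i=\mu^{[Ni]}(s)$, $i\ge0$, satisfies
\begin{equation}\label{eq.over}
b_1(s_{N-2})>s.
\end{equation}
If $b_N(s)\ge s$ for some $s>0$, then $s_i=s$ for all $i$, and $b_1(s)>b_N(s)\ge s$. Otherwise $\mu=b_N<\id$ on $\Rp$. The failure of \eqref{eq.comp} for $M=N$ and $k=N^2$ then gives $s>0$ with $b_1(s_N)\ge s$, and \eqref{eq.over} follows from $s_{N-2}>s_N$.

\textbf{Step 2} Add to $\Sigma_0$ the states $z_0,\dots,z_{N-2}$ with $\sigma(z_i)=s_i$, and an input $\wait$, keeping $\rho\equiv0$. Set
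\[
f(z_i,\new)=(s_i,1),\qquad f(z_i,\go)=z_{i+1}\ \ (i<N-2),\qquad f(z_0,\wait)=z_0.
\]
In all cases not yet defined, the input acts like $\new$. From any state $x$, the input $\new,\go,\go,\dots$ produces the measures $b_n(\sigma(x))$. So the system is in $\cI\cap\cE$.

\textbf{Step 3} Let $L\in\cM$ and $q=q_L$. A predicted trajectory $x_0=z_0,x_1,\dots,x_{N-1}$ costs $\sum_nq(\sigma(x_n))$, and a minimizer exists because $U$ is finite. The trajectory $z_0,z_0,z_1,\dots,z_{N-2}$ costs
\[
c_*=q(s)+\sum_{i=0}^{N-2}q(s_i).
\]
Consider a trajectory that leaves the added states. Let $x_m$, $1\le m\le N-1$, be its first state outside them, so that $x_{m-1}=z_i$ with $i\le m-1$.
\begin{itemize}
\item For $n<m$, we have $\sigma(x_n)\ge s_n$.
\item By \eqref{eq.over}, $\sigma(x_m)=b_1(s_i)>s$.
\item For $n>m$, we have $\sigma(x_n)=b_w(s_i)$ for a word $w$ whose letters sum to less than $N$. Each factor of $b_w$ is at least $\mu$, so $\sigma(x_n)\ge\mu^{[N]}(s_i)=s_{i+1}\ge s_{n-1}$.
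\end{itemize}
As $q$ is strictly increasing, the cost exceeds
\[
\sum_{n=0}^{m-1}q(s_n)+q(s)+\sum_{n=m+1}^{N-1}q(s_{n-1})=c_*.
\]
Hence all $N$ states of a minimizing trajectory lie among the $N-1$ added states, and one of them repeats. This is possible only by waiting at $z_0$ in the first step.
\end{proof}

Together, these results give the exact form of the construction in \cite{FT}.

\begin{corollary}\label{cor.main}
\begin{enumerate}
\item A cost $L\in\cM$ is admissible for $\cE$ if and only if it passes the test \eqref{eq.testE}, and for $\cI$ if and only if it passes the test \eqref{eq.testI}.
\item We have $\Gamma_\cE=1+h(\beta,\gamma)$ and $\Gamma_\cI\le1+h(\beta)$, with equality in the latter if \eqref{eq.sub} holds. Separable costs suffice for both upper bounds.
\item The following are equivalent:
\begin{enumerate}
\item[(i)] $\beta$ satisfies \eqref{eq.comp};
\item[(ii)] $\Gamma_\cI<\infty$;
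\item[(iii)] there are $L\in\cM$ and $N\ge2$ such that $\sigma(x(j))\to0$ along every closed-loop trajectory of every system in $\cI$.
\end{enumerate}
In this case $L$ can be chosen separable, and the convergence in (iii) obeys a common $\cKL$ bound.
\end{enumerate}
\end{corollary}
\begin{proof}
Items 1) and 2) combine Theorems~\ref{thm.tests}--\ref{thm.conv}. In 3), Theorem~\ref{thm.linear} gives (i)$\Rightarrow$(ii) with a separable cost, and Theorem~\ref{thm.trap} gives (iii)$\Rightarrow$(i).

For (ii)$\Rightarrow$(iii) we recall the standard argument, cf.\ \cite{TMT,GR}. Let $L$ achieve $\Gamma>1$, and let $V_N$ be the infimum of $J_N$ over viable inputs. Consider a minimizer from $x$, with states $x_n$, stage costs $\ell_n$ and tails $T_n=\ell_n+\dots+\ell_{N-1}$. By optimality, $T_n\le\Gamma q_L(\sigma(x_n))\le\Gamma\ell_n$, so $T_{n+1}\le(1-1/\Gamma)T_n$. Follow the minimizer from $x_1$ to $x_{N-1}$, and continue with an input of cost at most $\Gamma\ell_{N-1}$. This shows
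\[
V_N(x_1)\le T_1+\Gamma T_{N-1}\le\nu V_N(x),\qquad\nu=1-\frac1\Gamma+\Gamma\Big(1-\frac1\Gamma\Big)^{N-1}.
\]
For large $N$ we have $\nu<1$, and then $q_L(\sigma(x(j)))\le V_N(x(j))\le\Gamma\nu^jq_L(\sigma(x(0)))$.
\end{proof}

\begin{example}
Let $\beta(s,t)=C\theta^ts$ with $\theta\in(0,1)$ and $C\theta>1$, and put $\tau=\ln C/\ln(1/\theta)>1$. Condition \eqref{eq.sub} holds. We have $b_w(s)\ge\epsilon$ exactly if $n_1+\dots+n_k\le k\tau+c$, where $c=\ln(s/\epsilon)/\ln(1/\theta)$. For large $k$ there are $\binom{\lfloor k\tau+c\rfloor}{k}$ such words, so Stirling's formula gives
\[
\Gamma_\cI=1+\frac{\tau^\tau}{(\tau-1)^{\tau-1}}\le1+e\tau.
\]
The optimal constant is thus logarithmic in the overshoot $C$.

Now let $\gamma(s)=s^p$ with $\theta^p<1-1/\tau$. For $g=\gamma$,
\[
Z_k(s,\epsilon)=s^p\Big(\frac{(C\theta)^p}{1-\theta^p}\Big)^k\,\mathbb P(n_1+\dots+n_k\le k\tau+c),
\]
where the $n_i$ are independent geometric variables of mean $1/(1-\theta^p)<\tau$. The probability tends to one, so $\Gamma_\cE=1+(C\theta)^p/(1-\theta^p)$. For $C=100$, $\theta=0.9$ and $p=2$, this gives $\Gamma_\cE\approx4.3\cdot10^4$, while $\Gamma_\cI\approx118$.
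\end{example}

Condition \eqref{eq.comp} also answers the question for a single system. The following is the counterpart of \cite[Corollary~1]{FT} for linear bounds.

\begin{corollary}
A system is UCC by means of viable inputs, for some separable cost and with a bound of the form $\bar\alpha=\Gamma q$, if and only if it belongs to a class $\cI(\beta,\chi)$ whose $\beta$ satisfies \eqref{eq.comp}.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm.linear}. For necessity, assume $\Gamma\ge1$ and fix an integer $K\ge2\Gamma$. Along a viable input from $x$ of cost at most $\Gamma q(\sigma(x))$, the value of $q\circ\sigma$ is at most $q(\sigma(x))/2$ at some time in $\{1,\dots,K\}$. Cut the input there and repeat. In piece $j\ge0$, every stage cost is at most $\Gamma2^{-j}q(\sigma(x))$, and time $n$ lies in a piece with $j\ge n/K-1$. So the system is in $\cI(\beta,\chi)$ with
\[
\beta(s,t)=q^{-1}\big(2\Gamma\,2^{-t/K}q(s)\big),\qquad\chi=r^{-1}\circ(\Gamma q).
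\]
Since $q\circ b_1\circ b_M=4\Gamma^22^{-(M+1)/K}q$, condition \eqref{eq.comp} holds with $k=1$ and large $M$.
\end{proof}

\begin{example}
The obstruction occurs for analytic dynamics. On $X=\XX=\mathbb R^2$, with a single input value, $\rho=0$ and $\sigma(x)=\|x\|_2$, let
\[
f(x)=\frac{(2x_2,\ x_1/2)}{1+\|x\|_2^2}.
\]
Each step divides the norm $(x_1^2+4x_2^2)^{1/2}$ by $1+\|x\|_2^2$. So the origin is globally asymptotically stable, and the system is UCC for a suitable cost.

Suppose that some $L\in\cM$ gave the bound $\Gamma q$ with $q=q_L$. Start from $(0,s)$. For fixed $n$, the measure at time $n$ divided by $s$ tends, as $s\downarrow0$, to $1$ for even $n$ and to $2$ for odd $n$. Time $n=1$ gives $q(3s/2)\le\Gamma q(s)$ for all small $s$. For any $K$, the first $K$ steps then give $Kq(2s/3)\le\Gamma q(s)\le\Gamma^2q(2s/3)$ for small $s$. This is false for $K>\Gamma^2$.
\end{example}

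\section{CONCLUSION}\label{sec.end}
For continuous monotone functions of the state and input measures, we determined which stage costs are justified by a given controllability estimate. Under the energy assumption of \cite{FT}, we found the optimal linear constant among costs that penalize the input. It does not depend on $\eta$, and interaction terms cannot lower it. On the invariant class, condition \eqref{eq.comp} characterizes both the existence of a linear bound and the existence of a cost and horizon for which MPC stabilizes the whole class.

Two questions remain open. Without \eqref{eq.sub}, we know when $\Gamma_\cI$ is finite and have upper bounds for it, but no formula. Moreover, the worst-case systems of Section~\ref{sec.conv} use the generality of the framework in \cite{FT}, so more costs and smaller constants may be possible for smooth systems of a fixed dimension.

\begin{thebibliography}{99}
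\bibitem{CGW} J.-M. Coron, L. Gr\"une and K. Worthmann. Model predictive control, cost controllability, and homogeneity. \emph{SIAM J. Control Optim.}, 58, 2020. arXiv:1906.05112.
\bibitem{DZ} F. Dedagich and P. P. Zabrejko. On superposition operators in $\ell_p$ spaces (in Russian). \emph{Sibirsk. Mat. Zh.}, 28:86--98, 1987.
\bibitem{FT} C. Fiedler and S. Trimpe. Revisiting the derivation of stage costs in infinite horizon discrete-time optimal control. In \emph{30th Mediterranean Conference on Control and Automation}, 2022. arXiv:2207.05373.
\bibitem{GMTT} G. Grimm, M. J. Messina, S. E. Tuna and A. R. Teel. Model predictive control: for want of a local control Lyapunov function, all is not lost. \emph{IEEE Trans. Automat. Control}, 50, 2005.
\bibitem{Gruene09} L. Gr\"une. Analysis and design of unconstrained nonlinear MPC schemes for finite and infinite dimensional systems. \emph{SIAM J. Control Optim.}, 48, 2009.
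\bibitem{GP} L. Gr\"une and J. Pannek. \emph{Nonlinear Model Predictive Control}. Springer, 2nd edition, 2017.
\bibitem{GPSW} L. Gr\"une, J. Pannek, M. Seehafer and K. Worthmann. Analysis of unconstrained nonlinear MPC schemes with time varying control horizon. \emph{SIAM J. Control Optim.}, 48, 2010. arXiv:1006.2529.
\bibitem{GR} L. Gr\"une and A. Rantzer. On the infinite horizon performance of receding horizon controllers. \emph{IEEE Trans. Automat. Control}, 53, 2008.
\bibitem{Kellett} C. M. Kellett. A compendium of comparison function results. \emph{Math. Control Signals Systems}, 26, 2014.
\bibitem{KT} C. M. Kellett and A. R. Teel. Discrete-time asymptotic controllability implies smooth control-Lyapunov function. \emph{Systems Control Lett.}, 52, 2004.
\bibitem{Kuczma} M. Kuczma. \emph{Functional Equations in a Single Variable}. PWN, Warsaw, 1968.
\bibitem{LM} A. C. Lai and M. Motta. A converse Lyapunov-type theorem for control systems with regulated cost. arXiv:2305.19670, 2023.
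\bibitem{NGGW} N. Noroozi, R. Geiselhart, L. Gr\"une and F. R. Wirth. Control of discrete-time nonlinear systems via finite-step control Lyapunov functions. \emph{Systems Control Lett.}, 138, 2020. arXiv:1908.09660.
\bibitem{Seneta} E. Seneta. \emph{Non-negative Matrices and Markov Chains}. Springer, 2nd edition, 1981.
\bibitem{Sontag} E. D. Sontag. A Lyapunov-like characterization of asymptotic controllability. \emph{SIAM J. Control Optim.}, 21, 1983.
\bibitem{TMT} S. E. Tuna, M. J. Messina and A. R. Teel. Shorter horizons for model predictive control. In \emph{American Control Conference}, 2006.
\end{thebibliography}

\end{document}
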